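\documentclass{llncs}

\usepackage{a4wide}
\usepackage{amsmath,amssymb}

\newcommand{\MP}{\mathsf{MP}}
\newcommand{\df}{\mathsf{df}}
\newcommand{\tick}{\mathit{tick}}
\newcommand{\sw}{\mathit{sw}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\nextLTL}{\mathsf{X}}
\newcommand{\sgn}{\mathrm{sgn}}

\begin{document}

\title{A Single Finite Randomized Controller for All Precisions\\ in LTL Mean-Payoff Synthesis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A mean-payoff threshold that is realizable together with an LTL formula may require infinite memory. The deterministic controllers that come within $\epsilon$ of it then grow without bound as $\epsilon$ tends to $0$. We ask whether one finite controller can serve for all $\epsilon$, the precision being set from outside by the frequency of a \emph{tick} signal.
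We show that it can, for every conjunction of $m$ lim-inf mean-payoff constraints, provided that the ticks are random and that the controller may make a random choice at each tick. At a constant tick rate, it almost surely satisfies the formula with a loss at most proportional to the rate. At a slowly vanishing rate, the loss is almost surely zero.
Whatever the threshold, the controller has $(2NW)^{O(m^2)}$ states, where $N$ is the size of a deterministic parity automaton for the formula and $W$ bounds the integer weights. The exponent $m^2$ is optimal up to a constant factor, even for randomized controllers built for a single small $\epsilon$. With weights in binary, memory exponential in $N$ may be needed already in dimension two. In that dimension, a deterministic clock cannot replace randomness.
Finally, ticks yield a Safraless safety game that depends on the formula only. Once ticks are rewarded, this game has exactly the realizable thresholds of the formula, for all weights and dimensions.
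\end{abstract}

\section{Introduction}

A specification of a reactive system often has a qualitative part, which says what the correct behaviors are, and a quantitative part, which says how good they must be in the long run. Bohy, Bruy\`ere, Filiot and Raskin~\cite{BBFR} express the first part in linear temporal logic (LTL) and the second by mean-payoff objectives on weighted signals. The two parts are in tension. A liveness requirement may impose a costly action infinitely often, and an optimal controller must then perform it more and more rarely, which takes infinite memory. The Safraless procedure of~\cite{BBFR} therefore approaches the optimum up to some $\epsilon>0$. Each new $\epsilon$ calls for a new and larger game, and gives a new and larger controller.

In the first experiment of~\cite{BBFR}, the controllers grow from $5$ to $20000$ states. The authors remark that each of them can be written as a two-state automaton with a counter. We ask whether this is an accident. \emph{Is there always one finite controller for all precisions, such that only the pace of an external signal depends on $\epsilon$?}

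\begin{example}\label{ex:intro}
In the arbiter of~\cite{BBFR}, two clients must eventually be served. A round spent serving client~2 has weight $-1$, and a round spent serving client~1 has weight $-2$. Consider the two-state machine that serves client~2 until it receives a \emph{tick}, then serves client~1 for one round, and starts again. With a tick every $k\geq 2$ rounds, its value is $-1-\frac1k$. With ticks at the square rounds, it has the optimal value $-1$.

Now take one client with request signal $r$, and a server with outputs $g$ (grant) and $\sw$ (switch). The grant may change only at a switch:
\[
\phi_0=\Box\big(\neg\nextLTL\,\sw\rightarrow(g\leftrightarrow\nextLTL g)\big).
\]
Let $w(r)=(1,-1)$, $w(g)=(-1,1)$ and $w(\sw)=(0,-1)$, and let negative literals have weight $0$. The threshold $(0,0)$ asks that grants match requests in the long run and that switches be rare. We will see that no deterministic finite machine achieves this, whatever clock it is given.

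Suppose however that each round ends with a tick with probability $p$. After a tick, let the server switch and copy the last value of $r$ into $g$. The conditional expectation of $g_{t+1}-g_t$ is then $p(r_t-g_t)$. These differences telescope, so the average of $r_t-g_t$ almost surely tends to $0$. One machine thus achieves $(0,-p)$ for every $p>0$.
\end{example}

\paragraph{{\bf Contributions}}
Section~\ref{sec:problem} defines machines with ticks. Let $N$ be the number of states of a deterministic parity automaton for the formula, $W$ a bound on the integer weights of letters, and $m$ the dimension.

In Section~\ref{sec:machine}, we answer the question positively for random ticks (Theorem~\ref{thm:main}). For every realizable threshold, there is a machine with $(2NW)^{O(m^2)}$ states that is deterministic between ticks and satisfies the formula whenever ticks recur. Almost surely, it misses the threshold by at most $2N^2Wp$ at tick rate $p$, and it meets the threshold if the rate in round $t$ is $(t+1)^{-1/3}$. The machine does not store its accumulated payoff. It stores a vertex of a fixed polytope, and a tick moves this vertex at random so that its expected displacement accounts for the cycle just closed.

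In Section~\ref{sec:lower}, we prove that the exponent $m^2$ is optimal up to a constant factor, even for randomized machines designed for one sufficiently small $\epsilon$ (Theorem~\ref{thm:lower}). The same construction needs $2^{\Omega(N)}$ states in dimension two, with weights in binary. We also show that, in dimension two, randomness cannot be traded for a step counter (Proposition~\ref{prop:clock}).

In Section~\ref{sec:safraless}, we give the ticks to the environment. This produces one Safraless safety game per formula which, with a reward on ticks, preserves all realizable thresholds for all weights (Theorem~\ref{thm:safety}). This includes the thresholds that need infinite memory. In dimension one, the energy procedure of~\cite{BBFR}, run once on a modified specification, then returns a deterministic machine for all precisions.

\paragraph{{\bf Related works}}
Infinite memory in mean-payoff parity games and its finite approximations go back to~\cite{CHJ}. Deterministic strategies in several dimensions are studied in~\cite{CRR}. Najib~\cite{Najib} shows that in one dimension the memory may grow linearly with the denominator of the threshold. Strategies with a step counter are studied on infinite arenas in~\cite{BIPTV}.

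Randomness is known to replace memory when there is no adversary~\cite{BBCFK,CRR}. The transfer theorem of Gimbert and Kelmendi~\cite{GK} lifts such strategies to two-player games, and can be used to obtain, for each $\epsilon>0$, a randomized strategy with a memory bound independent of $\epsilon$. So we do not claim this independence by itself as new. The bound obtained by lifting is however at least exponential in the size of the game, hence triply exponential in the formula. Ours is polynomial in $N$ and $W$ for fixed $m$, and doubly exponential in the specification. It also comes with one machine that covers $\epsilon=0$.

Dantam and Mayr~\cite{DM} study this lifting further. They show that for parity with one positive mean-payoff constraint, randomized strategies in stochastic games need only as many memory states as there are even priorities. Chatterjee and Doyen~\cite{CD} prove a lower bound of $2^k$ for randomized strategies in dimension $2k$. Theorem~\ref{thm:lower} shows that exponential memory is needed from dimension two on.

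Several of our tools are borrowed. Playing against linear combinations of the dimensions is due to Blackwell~\cite{Blackwell}, and to Chatterjee and Velner~\cite{CV} on graphs. Random updates between corners of polytopes are used in~\cite{BKW}, where the polytopes are computed for a given $\epsilon$. Lemma~\ref{lem:restart} follows Zielonka's recursion~\cite{Zielonka}, as do~\cite{CHJ,DJL}. The gadget of Theorem~\ref{thm:lower} uses repeated folding to create many breakpoints, an idea also found in~\cite{FIS}.

\section{Problem statement}\label{sec:problem}

\subsection{Preliminaries}

\paragraph{Realizability --}
We use the setting of~\cite{BBFR}. Let $\phi$ be an LTL formula over the signals $I\uplus O$, and let $\Sigma_I=2^I$ and $\Sigma_O=2^O$. In round $t=0,1,\dots$, Player~$O$ chooses $o_t\in\Sigma_O$ and then Player~$I$ chooses $i_t\in\Sigma_I$. The outcome is the word $u=(o_0\cup i_0)(o_1\cup i_1)\cdots$, and $u(T)$ is its prefix of length $T$.

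A weight function $w$ maps literals to $\Z^m$. It extends additively to letters and finite words. Let $W\geq1$ be an integer with $\|w(o\cup i)\|_\infty\leq W$ for all letters. We put $\MP(u)=\liminf_{T}w(u(T))/T$. Limits and inequalities between vectors are taken componentwise, and $\one=(1,\dots,1)$.

The formula $\phi$ is \emph{$\MP$-realizable for} $\nu\in\R^m$ if Player~$O$ has a deterministic strategy, with arbitrary memory, all of whose outcomes $u$ satisfy $u\models\phi$ and $\MP(u)\geq\nu$. In that case $\nu\leq W\one$, and the components of $\nu$ below $-W$ can be raised to $-W$. We therefore assume $\|\nu\|_\infty\leq W$ for realizable thresholds. The \emph{deficit} of a finite word $u$ is
\[
\df(u)=|u|\,\nu-w(u).
\]

\paragraph{Automata and games --}
We fix a complete deterministic parity automaton $\cal D$ for $\phi$, with $N$ states. A run is accepting if the least priority seen infinitely often is even. One can take $N$ doubly exponential in $|\phi|$ (see~\cite{BBFR}). Throughout the paper,
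\[
B=2N^2W.
\]
We use the memoryless determinacy of finite one-dimensional mean-payoff games with real weights~\cite{EM}, in the following form. If the maximizer can ensure a value from every state, then one memoryless strategy ensures it from every state.

\subsection{Synthesis with ticks}

\paragraph{Randomized machines --}
A \emph{randomized machine} has a finite set of memory states. Its initial state, its output (given the state), and its next state (given the state, the output and the input) are drawn from fixed distributions. It \emph{almost surely realizes} $(\phi,\nu)$ if, against every strategy of Player~$I$, the outcome satisfies $\phi$ and $\MP\geq\nu$ with probability~$1$.

\paragraph{Ticking machines --}
A \emph{ticking machine} has a finite memory $M$, an initial state, a next-move function $\alpha_N:M\to\Sigma_O$, and two update functions. The function $\alpha_U$ maps $M\times\Sigma_I$ to $M$, and $\alpha_T$ maps $M\times\Sigma_I$ to distributions on $M$. At the end of round $t$ the machine receives a bit $\xi_t$. It applies $\alpha_T$ if $\xi_t=1$ (a \emph{tick}), and $\alpha_U$ otherwise.

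The ticks are \emph{random with rates $(p_t)$} if $\xi_t=1$ with probability $p_t$, independently of everything that precedes, including $i_t$. With a constant rate, a ticking machine is a randomized machine with the same memory.

In our upper bound, Player~$I$ may observe all past ticks and the memory state. In our lower bounds, he only looks at the signals.

\section{A single finite controller}\label{sec:machine}

\begin{theorem}\label{thm:main}
Let $\phi$ be $\MP$-realizable for $\nu\in\R^m$. There is a ticking machine with $(2NW)^{O(m^2)}$ states such that:
\begin{enumerate}
\item every outcome with infinitely many ticks satisfies $\phi$;
\item for every $p\in(0,1]$, under random ticks of constant rate $p$, it almost surely realizes $(\phi,\nu-pB\one)$;
\item under random ticks with rates $p_t=(t+1)^{-1/3}$, it almost surely realizes $(\phi,\nu)$.
\end{enumerate}
The constant in the exponent is absolute, so the size bound does not depend on $\nu$.
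\end{theorem}

The proof needs two preparations. We first cut the set of linear combinations of the dimensions into finitely many cells. We then give each cell a strategy that can be interrupted at any time.

\subsection{Cells}

Let $V$ be the set of nonzero $v\in\Z^m$ with $\|v\|_\infty\leq B$. A \emph{cell} is the closure of a connected component of
\[
\{\lambda\in\R^m_{>0}\mid \lambda\cdot v\neq0\text{ for all }v\in V\}.
\]
Let $\sgn_C(v)$ be the sign of $\lambda\cdot v$ in the interior of the cell $C$. Since $V$ contains the unit vectors, $C$ is the polyhedral cone defined by the inequalities $\sgn_C(v)\,\lambda\cdot v\geq0$. The cells cover $\R^m_{\geq0}$. As $k$ hyperplanes cut $\R^m$ into at most $(k+1)^m$ regions, there are at most $(2B+1)^{m^2}$ cells.

We call $y\in\R^m$ \emph{harmless for $C$} if $\lambda\cdot y\leq0$ for all $\lambda\in C$.

\begin{lemma}\label{lem:polytope}
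Let $Y\subseteq\R^m$ be finite. There are points $x_C\in\R^m$, one for each cell, with the following property. For every cell $C$ and every $y\in Y$ harmless for $C$, there is a probability distribution $q_{C,y}$ on cells such that
\[
\sum_{C'}q_{C,y}(C')\,x_{C'}\;\geq\;x_C+y .
\]
\end{lemma}

\begin{proof}
Let $h(\lambda)=\sum_{v\in V}|\lambda\cdot v|$ and $z_C=\sum_{v\in V}\sgn_C(v)\,v$. We have $\lambda\cdot z_C\leq h(\lambda)$, with equality exactly when $\lambda\in C$. Hence $\max_C\lambda\cdot z_C=h(\lambda)$ for all $\lambda\geq0$.

Let $Z$ be the set of vectors that lie below some convex combination of the $z_C$. It is closed, convex and downward closed. By separation, $z\in Z$ iff $\lambda\cdot z\leq h(\lambda)$ for all $\lambda\geq0$. Since $h$ is linear on each cell, it suffices to check this on a finite set $\Lambda\subseteq\R^m_{\geq0}$ that contains generators of every cell.

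Let $y$ be harmless for $C$, and consider $z_C+\theta y$ with $\theta>0$. The inequalities for $\lambda\in\Lambda\cap C$ hold because $\lambda\cdot y\leq0$. Those for $\lambda\in\Lambda\setminus C$ are strict at $\theta=0$, so they hold for all small $\theta$. There are finitely many pairs $(C,y)$, so one $\theta>0$ gives $z_C+\theta y\in Z$ for all of them. Take $x_C=z_C/\theta$.
\qed\end{proof}

\subsection{Restartable strategies}

A pair $(H,X)$ of disjoint sets of states of $\cal D$ is \emph{good} if, from every state of $H$, Player~$O$ has a strategy under which every run does one of two things:
\begin{itemize}
\item it stays in $H$ until it enters $X$; or
\item it stays in $H$ forever, is accepting, and has $\MP\geq\nu$.
\end{itemize}
An output is \emph{safe} at $s\in H$ if it leads from $s$ into $H\cup X$ for every input. A \emph{$C$-policy} for $(H,X)$ is a map $\pi$ that chooses a safe output at each state of $H$, such that every simple cycle in $H$ compatible with $\pi$ has a deficit harmless for $C$. We identify a cycle with the word that it reads.

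\begin{lemma}\label{lem:policy}
Every good pair has a $C$-policy for every cell $C$.
\end{lemma}

\begin{proof}
For a choice $\pi$ of safe outputs and $\lambda\geq0$, let $a_\pi(\lambda)$ be the least value of $\lambda\cdot w(u)/|u|$ over the simple cycles $u$ in $H$ compatible with $\pi$. It is $+\infty$ if there is no such cycle.

Consider the mean-payoff game on $H\cup X$ with weights $\lambda\cdot w$, where only safe outputs are allowed and the states of $X$ are absorbing with weight $\lambda\cdot\nu$. As the pair is good, Player~$O$ ensures $\lambda\cdot\nu$ from every state. Memoryless determinacy gives
\begin{equation}\label{eq:value}
\max_\pi a_\pi(\lambda)\geq\lambda\cdot\nu\qquad\text{for all }\lambda\geq0.
\end{equation}

Take $\mu$ in the interior of $C$. For simple cycles $u,u'$, the vector $|u'|w(u)-|u|w(u')$ belongs to $V\cup\{0\}$. So if $\mu\cdot w(u)/|u|\geq\mu\cdot w(u')/|u'|$, the same inequality holds for every $\lambda\in C$ in place of $\mu$. It follows that a map $\pi$ that maximizes $a_\pi(\mu)$ also maximizes $a_\pi(\lambda)$ for every $\lambda\in C$. By~\eqref{eq:value}, it is a $C$-policy.
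\qed\end{proof}

Given a family of strategies $(\sigma_C)$ indexed by the cells, a \emph{$C$-piece} is a finite run of $\cal D$ produced by $\sigma_C$ when started afresh at the first state of that run. A \emph{piece} is a $C$-piece for some $C$.

\begin{lemma}\label{lem:restart}
Let $(H,X)$ be good. There are strategies $\sigma_C$, defined from every state of $H$ until $X$ is entered and never leaving $H\cup X$, such that:
\begin{enumerate}
\item[(a)] The strategy $\sigma_C$ has at most $|H|$ modes. Each mode plays a fixed $C$-policy of some good pair $(H',X')$, and is used only at states of $H'$. The first mode depends only on the first state, and the next mode depends only on the current mode and the new state. A mode that has been left is never used again.
\item[(b)] Every run in $H$ that is an infinite concatenation of nonempty pieces is accepting.
\end{enumerate}
\end{lemma}

\begin{proof}
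We use induction on $|H|$, the case $H=\emptyset$ being trivial. Observe that $(H\setminus U,X\cup U)$ is good for every $U\subseteq H$. Let $F$ be the set of states of least priority in $H$.

\emph{Case 1: $(U,X)$ is good for some nonempty $U\subsetneq H$.}
Let $\sigma_C$ follow the strategy for $(H\setminus U,X\cup U)$ until the first visit to $U$, and the strategy for $(U,X)$ from then on. This gives (a). Consider a run as in (b). If it never visits $U$, its pieces are pieces for $(H\setminus U,X\cup U)$. Otherwise it remains in $U$ after its first visit, and all later pieces are pieces for $(U,X)$. In both cases it is accepting by induction.

\emph{Case 2: the least priority is even.}
Let $\sigma_C$ follow the strategy for $(H\setminus F,X\cup F)$ until the first visit to $F$, and a $C$-policy for $(H,X)$ from then on. This gives (a). A run as in (b) that visits $F$ infinitely often is accepting. Otherwise, all but finitely many of its pieces avoid $F$. They are pieces for $(H\setminus F,X\cup F)$, and induction applies.

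\emph{Case 3: neither case applies.}
Take a strategy that witnesses goodness from some state of $H$. It has a history in $H$, ending in some state $s$, after which no continuation visits $F$ again before entering $X$. Otherwise Player~$I$ could build a run in $H$ that visits $F$ infinitely often, and this run would be rejecting.

Let $U\subseteq H\setminus F$ be the set of states that these continuations visit strictly after the history and before entering $X$. Acceptance and mean-payoff ignore prefixes, so $(U,X)$ is good. As Case~1 fails, $U=\emptyset$. Hence some output leads from $s$ to $X$ for every input. Then $(\{s\},X)$ is good, and so $H=\{s\}$. Playing this output is a $C$-policy without cycles, and (b) is vacuous.
\qed\end{proof}

Assume now that $\phi$ is $\MP$-realizable for $\nu$. Let $H_0$ be the set of states from which Player~$O$ can ensure acceptance and $\MP\geq\nu$. It contains the initial state, and $(H_0,\emptyset)$ is good. From now on, $\sigma_C$ and pieces refer to Lemma~\ref{lem:restart} applied to this pair.

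\paragraph{Erasing cycles --}
Along a $C$-piece, we erase each simple cycle as soon as it is closed, treating the segment played in each mode separately. Each round closes at most one cycle. By (a), the deficit of this cycle is harmless for $C$. Fewer than $N$ letters remain for each mode. The \emph{remainder} of the piece therefore has at most $N^2$ letters, and its deficit has sup norm at most $B$. In particular, the word $u$ read along any $C$-piece satisfies
\begin{equation}\label{eq:piece}
\lambda\cdot\df(u)\leq B\,\|\lambda\|_1\qquad\text{for all }\lambda\in C .
\end{equation}

\subsection{Construction of the machine}

\begin{proof}[of Theorem~\ref{thm:main}]
The \emph{configuration} of a possibly empty $C$-piece consists of $C$, the last state, the current mode, and the length and weight of the remainder. The memory $M$ is the set of all configurations of pieces. Thus
\[
|M|\leq(2B+1)^{m^2}\cdot N^2\cdot(N^2+1)\cdot(2N^2W+1)^m=(2NW)^{O(m^2)}.
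\]
A configuration $\kappa$ determines the deficit $\rho(\kappa)$ of the remainder, and $\|\rho(\kappa)\|_\infty\leq B$. It also determines the next output of $\sigma_C$, which we take as $\alpha_N(\kappa)$. The initial memory state is the configuration of an empty piece at the initial state of $\cal D$, for an arbitrary cell.

For each $\kappa\in M$, fix one piece with configuration $\kappa$, and let $C$ be its cell. Given an input $i$, extend this piece by the letter $\alpha_N(\kappa)\cup i$. Let $\alpha_U(\kappa,i)$ be the configuration of the extended piece. Let $y(\kappa,i)$ be the deficit of the cycle closed by this letter, or $0$ if none is closed. Then $y(\kappa,i)$ is harmless for $C$, and
\begin{equation}\label{eq:step}
\df\big(\alpha_N(\kappa)\cup i\big)=y(\kappa,i)+\rho\big(\alpha_U(\kappa,i)\big)-\rho(\kappa).
\end{equation}
Apply Lemma~\ref{lem:polytope} to the finite set of all vectors $y(\kappa,i)$. The update $\alpha_T(\kappa,i)$ draws a cell $C'$ from $q_{C,y(\kappa,i)}$, and moves to the configuration of the empty $C'$-piece at the new state of $\cal D$. This configuration has $\rho=0$.

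Between two ticks, the state and the mode evolve as under $\sigma_C$, whichever representative pieces were fixed. The ticks therefore cut the run into pieces, and statement~1 follows from Lemma~\ref{lem:restart}(b).

We prove statements~2 and~3 together. In both cases $1/p_t$ is nondecreasing and $O(t^{1/3})$. The ticks are independent and $\sum_t p_t=\infty$, so almost surely there are infinitely many of them and $\phi$ holds.

Let $\kappa_t$ be the memory state at the start of round $t$. Let $x_t$ be the point $x_C$ of its cell, and let $y_t=y(\kappa_t,i_t)$. Each tick discards one remainder, so summing~\eqref{eq:step} gives
\begin{equation}\label{eq:sum}
\df(u(T))\;\leq\;\sum_{t<T}y_t+B\Big(1+\sum_{t<T}\xi_t\Big)\one .
\end{equation}
Let ${\cal F}_t$ be generated by everything up to and including $i_t$, and put $\Delta_t=(x_{t+1}-x_t)/p_t$. Given ${\cal F}_t$, a tick occurs with probability $p_t$, and without a tick the cell does not change. Lemma~\ref{lem:polytope} thus gives $y_t\leq\Exp[\Delta_t\mid{\cal F}_t]$. Hence
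\[
\sum_{t<T}y_t\;\leq\;\sum_{t<T}\Delta_t\;-\;\sum_{t<T}\big(\Delta_t-\Exp[\Delta_t\mid{\cal F}_t]\big).
\]
The points $x_t$ are bounded, so the first sum on the right is $O(T^{1/3})$ by summation by parts. The second sum is a martingale with increments $O(T^{1/3})$ up to time $T$. By Azuma's inequality, for each $\eta>0$, its norm exceeds $\eta T$ with probability $\exp(-\Omega(T^{1/3}))$. By the Borel--Cantelli lemma it is almost surely $o(T)$.

Finally, $\frac1T\sum_{t<T}\xi_t$ almost surely tends to $\lim_t p_t$. So~\eqref{eq:sum} yields $\MP(u)\geq\nu-B(\lim_t p_t)\one$ almost surely.
\qed\end{proof}

\begin{remark}
The formula can be enforced surely at the price of a counter. If the machine also restarts its current strategy every $L$ rounds, without changing the cell, then every outcome satisfies $\phi$. The memory is multiplied by $L$, and the same proof gives $\MP\geq\nu-(p+1/L)B\one$ almost surely at rate $p$.
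\end{remark}

\section{Lower bounds}\label{sec:lower}

\subsection{Size of randomized machines}

The exponent $m^2$ in Theorem~\ref{thm:main} comes from the number of cells. It cannot be avoided.

\begin{theorem}\label{thm:lower}
For all $m\geq2$ and $\ell\geq1$, there are a safety formula $\phi$ with $N=O(m^2\ell)$ and $m$-dimensional weights of sup norm at most $2^\ell$ on its literals, such that:
\begin{enumerate}
\item $\phi$ is $\MP$-realizable for $0$;
\item for all sufficiently small $\epsilon>0$, every randomized machine that almost surely realizes $(\phi,-\epsilon\one)$ has at least $2^{\ell m^2/9}$ states.
\end{enumerate}
\end{theorem}

In this family $W\leq N2^\ell$. For $2^\ell\geq m$, the bound is therefore $(2NW)^{\Omega(m^2)}$. For $m=2$, it is $2^{\Omega(N)}$.

\begin{proof}
Let $m_1=\lceil m/2\rceil$, $m_2=\lfloor m/2\rfloor$ and $d=m_1\ell$. The first $m_1$ dimensions will serve as units of different sizes. Each of the other dimensions will hold a number with $d$ bits.

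Let $e_1,\dots,e_m$ be the unit vectors. For $0\leq k\leq d$, write $k=(a-1)\ell+b$ with $1\leq a\leq m_1$ and $0\leq b\leq\ell$, and put $c_k=2^be_a$.

\emph{The specification.}
For $1\leq j\leq m_2$, gadget $j$ has vertices $(k,+)$ and $(k,-)$ for $0\leq k\leq d$. For $k\geq1$, the vertex $(k,\pm)$ has weight $\mp c_{d-k}$ and successors $(k-1,+)$ and $(k-1,-)$. Player~$O$ chooses the successor at $(k,+)$, and Player~$I$ at $(k,-)$. The vertex $(0,\pm)$ has weight $\pm(e_{m_1+j}-c_d)$ and leads to the next gadget.

We arrange two copies of each gadget in a ring. First come gadgets $1,\dots,m_2$ entered at $(d,+)$, and then gadgets $1,\dots,m_2$ entered at $(d,-)$. A \emph{lap} is one traversal of the ring. It has $L=2m_2(d+1)$ rounds.

There is one input $r$, and one output for each vertex, carrying the weight of that vertex. All other literals have weight $0$. The formula $\phi$ says that exactly one output holds in each round, and that the outputs form a path from the entry of the first gadget. It also says that Player~$I$'s vertices are followed by their $+$ successor exactly when $r$ holds. An automaton only needs to remember the last vertex and input, so $N=O(m^2\ell)$.

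\emph{Realizability.}
For $\lambda\geq0$ and gadget $j$, put
\[
f_0=\lambda\cdot(e_{m_1+j}-c_d),\qquad f_k=|f_{k-1}|-\lambda\cdot c_{d-k}\quad(1\leq k\leq d).
\]
Suppose that Player~$O$ maximizes, and Player~$I$ minimizes, the total of $\lambda\cdot w$ until the end of the gadget. By induction, the value of $(k,\pm)$ is $\pm f_k$. The values of the two copies cancel, so a lap has value $0$ for every $\lambda\geq0$.

Let $z_n$ be the deficit for the threshold $0$ after $n$ laps, and let $z_n^+$ be its positive part. In the next lap, Player~$O$ plays optimally for $\lambda=z_n^+$. The deficit $y$ of that lap then satisfies $z_n^+\cdot y\leq0$, and so
\[
\|z_{n+1}^+\|_2^2\leq\|z_n^++y\|_2^2\leq\|z_n^+\|_2^2+O(1).
\]
Thus $\|z_n^+\|_2=O(\sqrt n)$, which proves statement~1.

\emph{Routes.}
A \emph{route} is a path through the first half of a lap in which no two consecutive vertices have sign $-$. In each gadget, every second sign can be chosen freely if the others are $+$. So there are at least $2^{dm_2/2}\geq2^{\ell m^2/9}$ routes.

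We claim that for each route there is $\lambda\geq0$ such that the route consists of optimal moves, and every non-optimal move of Player~$O$ loses at least $2$. Put $\lambda_a=2^{(a-1)\ell}$ for $a\leq m_1$, so that $\lambda\cdot c_k=2^k$. The optimal move from level $k$ keeps the sign if $f_{k-1}>0$ and flips it if $f_{k-1}<0$. The route therefore prescribes the signs of $f_0,\dots,f_{d-1}$ in gadget $j$. Start from $f_d=0$ and define
\[
f_{k-1}=\pm\big(f_k+2^{d-k}\big)
\]
with the prescribed sign. By induction these are integers with $|f_k|\leq2^{d-k}-1$, and hence $|f_{k-1}|=f_k+2^{d-k}\geq1$. The choice $\lambda_{m_1+j}=f_0+2^d\geq1$ produces exactly these values. A non-optimal move from level $k$ loses $2|f_{k-1}|\geq2$. This proves the claim.

\emph{Counting states.}
Let $\epsilon$ be so small that $\epsilon L\|\lambda\|_1<1$ for each of these finitely many $\lambda$. Consider a randomized machine that almost surely realizes $(\phi,-\epsilon\one)$. Say that a memory state \emph{knows} a route if, from that state and with $r$ constantly true, the machine outputs the route with probability greater than $\frac12$. A state knows at most one route. It remains to show that every route is known by some state.

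Suppose that no state knows a given route, and take its vector $\lambda$. Let Player~$I$ set $r$ to true, except at those of his vertices where the optimal successor has sign $-$. Along the route, $r$ is always true. So, whatever the past, a lap begins with the route with probability at most $\frac12$.

Almost surely the outputs obey $\phi$. Since Player~$I$ plays optimally, each lap then has $\lambda$-weight at most $0$, and at most $-2$ if it does not begin with the route. The $\lambda$-weight $Y_n$ of the first $n$ laps thus satisfies $\Exp[Y_n/n]\leq-1$. As $Y_n/n$ is bounded, Fatou's lemma gives $\Exp[\liminf_n Y_n/n]\leq-1$. But $\MP\geq-\epsilon\one$ implies $\liminf_n Y_n/n\geq-\epsilon L\|\lambda\|_1>-1$, a contradiction.
\qed\end{proof}

\subsection{Deterministic clocks}

A \emph{clocked machine} is a deterministic finite Moore machine whose next-move and update functions may depend arbitrarily on the round number. This includes every deterministic machine driven by a fixed tick sequence.

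\begin{proposition}\label{prop:clock}
The two-dimensional specification $\phi_0$ of Example~\ref{ex:intro} is $\MP$-realizable for $0$. For $\epsilon>0$, every clocked machine that ensures $\phi_0$ and $\MP\geq-\epsilon\one$ has more than $1/(8\epsilon)$ states. In particular, no clocked machine ensures $\phi_0$ and $\MP\geq0$.
\end{proposition}

\begin{proof}
To realize $0$, play in blocks of lengths $1,2,\dots$. Switch at the start of each block, and grant throughout the block iff there have been more requests than grants so far. After block $k$ the two numbers differ by at most $k$, and switches have density $0$.

Now fix a clocked machine as in the statement. For input words $u,v$, let $w(u,v)$ be the weight of the rounds in which $v$ is read after $u$. For $j=1,2$, put
\[
P_j(u)=\sup_v\big(-w_j(u,v)-2\epsilon|v|\big)\in[0,\infty].
\]
This number depends only on $|u|$ and on the memory state after $u$. Moreover,
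\begin{equation}\label{eq:potential}
P_j(uv)\leq P_j(u)+w_j(u,v)+2\epsilon|v|.
\end{equation}
Every word has an extension with $P_j=0$. Otherwise Player~$I$ could chain words $v$ with $w_j<-2\epsilon|v|$ and obtain $\MP_j\leq-2\epsilon$. By~\eqref{eq:potential}, there is thus a word all of whose extensions have $P_1+P_2<\infty$. Among these extensions, choose $u$ with $P_1(u)+P_2(u)$ within $\frac14$ of the infimum.

Let $k=\lfloor1/(8\epsilon)\rfloor$. For $|v|=k$, let $d_j(v)\geq0$ be the slack in~\eqref{eq:potential}. If $s$ switches occur while $v$ is read after $u$, then $w_1(u,v)+w_2(u,v)=-s$. Therefore
\[
0\leq d_1(v)+d_2(v)\leq\tfrac14-s+4\epsilon k\leq\tfrac34-s .
\]
So $s=0$ and $d_1(v)\in[0,\frac34]$. By $\phi_0$, the signal $g$ is constant during these $k$ rounds, with a value determined by $u$. Hence $w_1(u,v)$ takes $k+1$ different integer values as $v$ varies. They give different values of $P_1(uv)=P_1(u)+2\epsilon k+w_1(u,v)-d_1(v)$, and so $k+1$ different memory states.
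\qed\end{proof}

\section{Safraless algorithm}\label{sec:safraless}

The procedure of~\cite{BBFR}, following~\cite{FJR,SF}, starts from a universal co-B\"uchi automaton $\cal A$ for $\phi$. It replaces $\phi$ by the safety language $L_K({\cal A})$ of the words on which every run visits final states at most $K$ times. For the arbiter of Example~\ref{ex:intro}, no value of $K$ preserves the optimal threshold. We show that ticks remove this loss.

\paragraph{Counting once per tick --}
Let $\cal A$ be complete, with state set $Q$ of size $n$ and initial state $q_0$. We add a new \emph{input} signal $\tick$. An \emph{epoch} is a sequence of rounds that starts at round $0$ or just after a tick, and ends with the next tick.

The automaton ${\cal A}^\sharp$ has states $Q\times\{0,1,2\}$, initial state $(q_0,0)$ and final states $Q\times\{2\}$. Its first component follows $\cal A$. On a transition from $(q,a)$ to $(q',a')$, we have $a'=0$ if $a\neq1$ and $q'$ is not final in $\cal A$. Otherwise $a'=2$ if $\tick$ holds, and $a'=1$ if it does not.

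A run of ${\cal A}^\sharp$ thus visits a final state once for each epoch in which the underlying run enters a final state. So ${\cal A}^\sharp$ is a universal co-B\"uchi automaton for
\[
\phi^\sharp=(\Box\Diamond\tick\rightarrow\phi).
\]
For $b\in\mathbb N$, let $w_b$ extend $w$ by $w_b(\tick)=b\one$ and $w_b(\neg\tick)=0$.

\begin{theorem}\label{thm:safety}
For every dimension $m$, weight function $w$ and threshold $\nu\in\R^m$, the following are equivalent:
\begin{enumerate}
\item $\phi$ is $\MP$-realizable for $\nu$;
\item Player~$O$ has a strategy whose outcomes lie in $L_{nN}({\cal A}^\sharp)$ and have mean-payoff at least $\nu$ for $w_B$;
\item for some $K,b\in\mathbb N$, Player~$O$ has a strategy whose outcomes lie in $L_{K}({\cal A}^\sharp)$ and have mean-payoff at least $\nu$ for $w_b$.
\end{enumerate}
\end{theorem}

The safety condition in statement~2 does not depend on $m$, $w$ or $\nu$. The automaton $\cal D$ is used only to bound $K$ and $b$, and by statement~3 smaller values can be tried first.

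\begin{proof}
Clearly 2 implies 3. Assume 3. Player~$O$ can run his strategy with simulated ticks at the square rounds. There are infinitely many ticks, so $\phi$ holds. They have density $0$, so their reward does not affect the mean-payoff. This gives 1.

Assume 1. Player~$O$ plays in blocks, the $k$-th of which has $k$ rounds. Let $z_k$ be the deficit for $w_B$ before block $k$, and let $C$ be a cell that contains $z_k^+$. He follows $\sigma_C$, started afresh at the beginning of the block and after each tick.

A block with $j$ ticks consists of at most $j+1$ pieces and earns the reward $jB\one$. By~\eqref{eq:piece}, its deficit $y_k$ for $w_B$ satisfies $z_k^+\cdot y_k\leq B\|z_k^+\|_1$. Since $\|y_k\|_2=O(k)$ and $\|z_k\|_1=O(k^2)$, we get
\[
\|z_{k+1}^+\|_2^2\leq\|z_k^++y_k\|_2^2\leq\|z_k^+\|_2^2+O(k^2).
\]
Hence $\|z_k^+\|_2=O(k^{3/2})$ after $\Theta(k^2)$ rounds, and the mean-payoff for $w_B$ is at least $\nu$.

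Suppose that on some outcome a run of $\cal A$ enters a final state in more than $nN$ epochs. Two of these epochs begin with the same state of $\cal A$ and the same state of $\cal D$. Let $u$ be the prefix before the first of them, and $v$ the factor from the start of the first to the start of the second, both with $\tick$ erased. On $uv^\omega$, some run of $\cal A$ visits final states infinitely often, so $uv^\omega\not\models\phi$. However, after $u$, the run of $\cal D$ on this word is an infinite concatenation of pieces. It is accepting by Lemma~\ref{lem:restart}(b), a contradiction.
\qed\end{proof}

\paragraph{One dimension --}
A formula is \emph{$\sf E$-realizable} if Player~$O$ can ensure it while keeping the weights of all prefixes above a fixed constant $-c_0$. In~\cite{BBFR} it is shown that a finite Moore machine then exists, and that it can be computed with antichains and without Safra's construction. That procedure handles mean-payoff thresholds under finite memory. The next corollary extends it to arbitrary strategies. We write $w_b-\nu$ for the weight that subtracts $\nu$ from every letter.

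\begin{corollary}\label{cor:one}
Let $m=1$ and let $\nu$ be rational. Then $\phi$ is $\MP$-realizable for $\nu$ iff $\phi^\sharp$ is $\sf E$-realizable for $w_B-\nu$.

Moreover, let a deterministic Moore machine $\sf E$-realize $\phi^\sharp$ for $w_b-\nu$, for some $b\in\mathbb N$. Under every tick sequence with infinitely many ticks and upper density $\delta$, it ensures $\phi$ and $\MP\geq\nu-b\delta$.
\end{corollary}

\begin{proof}
For $m=1$ there is only one cell $C$. If $\phi$ is $\MP$-realizable for $\nu$, let Player~$O$ restart $\sigma_C$ after each tick. Lemma~\ref{lem:restart}(b) gives $\phi^\sharp$. By~\eqref{eq:piece}, a prefix with $j$ ticks has deficit at most $(j+1)B$, so its weight for $w_B-\nu$ is at least $-B$.

For a machine as in the statement, a prefix of length $T$ with $j$ ticks has $w$-weight at least $T\nu-bj-c_0$. This proves the second claim. With ticks at the square rounds, it also proves the converse implication.
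\qed\end{proof}

The two-state arbiter of Example~\ref{ex:intro} is such a machine, for $\nu=-1$ and $b=1$.

\paragraph{Several dimensions --}
With multi-dimensional weights, realizability under finite memory is in co-N2ExpTime by~\cite{BBFR}, and 2ExpTime-complete by~\cite{Najib}. Theorem~\ref{thm:safety} gives the latter bound for arbitrary strategies as a by-product.

\begin{corollary}
Deciding whether $\phi$ is $\MP$-realizable for $\nu\in\mathbb Q^m$, with $m$ part of the input and numbers in binary, is 2ExpTime-complete.
\end{corollary}

\begin{proof}
The counting construction of~\cite{BBFR} gives a deterministic safety automaton for $L_{nN}({\cal A}^\sharp)$ with at most $(nN+3)^{3n}$ states. This is doubly exponential, as $n=2^{O(|\phi|)}$. Restrict the associated game to the region where Player~$O$ wins the safety condition. What remains is a mean-payoff game in dimension $m$. After subtracting $\nu$ and clearing denominators, its weights are at most doubly exponential. Such a game, with $k$ vertices and integer weights bounded by $W'$, can be solved in time $(mkW')^{O(m^2)}$~\cite{CV}. Hardness holds already without weights~\cite{PR,Rosner}.
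\qed\end{proof}

\end{document}
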